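\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Egalitarian and Proportional Extension Operators:\\ A Direct Proof of Their Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An inefficient solution for cooperative games with transferable utility (TU-games) can be made efficient by sharing the residual either equally or proportionally.
Funaki, Koriyama, and Nakada characterize these two methods as operators, the first on all solutions and the second on solutions with a positive total payoff.
This paper gives a direct proof of their theorem.
Changing a constant solution at a single game yields both formulas from one chain of four equalities, with no functional representation of the operator.
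In the proportional case, one more comparison covers the players whose initial payoff is not positive, to whom the original construction does not apply.
The argument also shows that, on these two domains, equality for equal surplus can be weakened to a locality axiom.
\end{abstract}

\section{Introduction}

\subsection{Motivation and overview}

A rule for dividing a joint gain is usually expected to distribute exactly what is available.
Several familiar rules for TU-games do not, among them the Banzhaf value and, on disconnected networks, the Myerson value.
The usual remedies are equal surplus sharing (ESS), which adds the same amount to every payoff, and proportional sharing (PS), which multiplies every payoff by the same factor.

\citet{FKN}, henceforth FKN, view such a remedy as an operator that turns each benchmark solution into an efficient one.
Their main result (Theorem 2 of that paper) singles out ESS and PS by three requirements.
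One concerns players whom the benchmark treats identically.
Another compares two benchmarks at the same game.
The last compares two games under the same benchmark, and only this one differs between the two methods.

Their proof has three stages.
First, for each benchmark $f$, the payoff of player $i$ is represented by a function $\gamma_i^f$ of two real variables.
Second, the functions belonging to different benchmarks are identified with each other.
Third, the common function is evaluated by means of a constant benchmark.
The argument is given for ESS and then adapted to PS.

We show that the first two stages can be omitted.
It is enough to overwrite the constant benchmark at one game.
The resulting solution agrees with $f$ at the game of interest and with the constant benchmark everywhere else, so the axioms apply to it as they stand.
Both formulas then come from the single line \eqref{eq:chain} in Appendix \ref{app:main}.
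The proof needs no lemma and no outside result, and it holds for any number of players.

The shorter route also settles two points that the original argument passes over.
Its second stage is justified only at arguments that two benchmarks attain at the same game, whereas the third stage uses two different games.
Moreover, in the proportional case, its constant benchmark leaves the domain when the player's benchmark payoff is zero or negative.
The first issue does not arise in our proof, and the second is resolved by efficiency.

\subsection{Related literature}

The closest work is FKN, to which we refer in its version of August 2026.
We know of no other proof of their theorem.
Besides the statement, we take two ingredients from them: the constant benchmark, and the worth of the grand coalition in the auxiliary game.
Our contribution is the intermediate benchmark that replaces their representation argument, together with the treatment of nonpositive payoffs.

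The axioms that compare games originate with \citet{FK}, who characterize the two sharing methods for one fixed benchmark under anonymity and further assumptions on that benchmark.
When the benchmark pays the stand-alone worths, ESS gives the CIS value of \citet{DF}.
Operators on spaces of rules were studied earlier for claims problems by \citet{TY} and \citet{HMO}.

On the technical side, FKN relate their proof to the characterization of proportional taxation by \citet{Casajus}.
We make no reduction to that model, although our last step uses a device familiar from it and from FKN: payoffs are rearranged at a fixed total, and efficiency determines the remaining player.
Passing through an intermediate object is also an old idea in social choice, where neutrality is derived from independence and Pareto conditions through intermediate profiles \citep[see, e.g.,][]{dAG}.
Here benchmarks take the place of profiles, and games that of alternatives.

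Section \ref{sec:prelim} fixes notation.
Section \ref{sec:main} states the theorem and explains the argument.
Section \ref{sec:disc} records what else the argument gives, and Section \ref{sec:concl} concludes.
Complete proofs appear in the Appendices.

\section{Preliminaries}\label{sec:prelim}

Fix a player set $N=\{1,\ldots,n\}$.
A game is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$.
We write $\mathcal{V}^N$ for the set of games and $\mathcal{V}^N_+$ for the set of those with $\sum_{k\in N}v(\{k\})>0$.
A solution on a class of games maps each game in the class to a vector in $\mathbb{R}^n$.
We identify a vector with the constant solution that takes it as its value.

Two settings are treated in parallel.
In the \emph{egalitarian setting}, games range over $\mathcal{V}^N$, and the benchmarks form the set $\mathcal{F}$ of all solutions on $\mathcal{V}^N$.
In the \emph{proportional setting}, games range over $\mathcal{V}^N_+$, and the benchmarks form the set
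\[
\mathcal{F}_+=\Bigl\{f:\mathcal{V}^N_+\to\mathbb{R}^n \Bigm| \sum_{k\in N}f_k(v)>0\text{ for all }v\in\mathcal{V}^N_+\Bigr\}.
\]
Individual payoffs under $f\in\mathcal{F}_+$ may have any sign.
The words ``game'', ``solution'', and ``benchmark'' always refer to the setting at hand.

The \emph{surplus} of a benchmark $f$ at $v$ is $v(N)-\sum_k f_k(v)$.
In the proportional setting, its \emph{ratio} at $v$ is $v(N)/\sum_k f_k(v)$.
The two sharing methods are
\[
ESS_i(f)(v)=f_i(v)+\frac1n\Bigl(v(N)-\sum_{k\in N}f_k(v)\Bigr),
\qquad
PS_i(f)(v)=f_i(v)\,\frac{v(N)}{\sum_{k\in N}f_k(v)}.
\]

We use three properties of a solution $\varphi$.
The last two refer to a given benchmark $f$ and are called \emph{situational axioms} by FKN.

\begin{itemize}
\item[] \textbf{Efficiency (E)}: $\sum_{k\in N}\varphi_k(v)=v(N)$ at every game $v$.

\item[] \textbf{$f$-individualistic property for equal surplus ($f$-IES)}:
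$\varphi_i(v)=\varphi_i(w)$ whenever $f_i(v)=f_i(w)$ and $f$ has the same surplus at $v$ and $w$.

\item[] \textbf{$f$-individualistic property for equal ratio ($f$-IER)}:
$\varphi_i(v)=\varphi_i(w)$ whenever $f_i(v)=f_i(w)$ and $f$ has the same ratio at $v$ and $w$.
\end{itemize}

\section{A direct proof of the characterization}\label{sec:main}

We first recall the operators and the two \emph{universal axioms} of FKN.

\begin{definition}
An \emph{efficient extension operator} in a set $\mathcal{D}$ of benchmarks assigns to each $f\in\mathcal{D}$ a solution $\Phi(f)$ that satisfies (E).
\end{definition}

In the following axioms, $f$ and $f'$ range over $\mathcal{D}$, $i$ and $j$ over players, and $v$ over games.

\begin{itemize}
\item[] \textbf{Equal treatment (ET)}:
If $f_i$ and $f_j$ agree at every game, then so do $\Phi_i(f)$ and $\Phi_j(f)$.

\item[] \textbf{Equality for equal surplus (EES)}:
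$\Phi_i(f)(v)=\Phi_i(f')(v)$ whenever $f_i(v)=f'_i(v)$ and $\sum_k f_k(v)=\sum_k f'_k(v)$.
\end{itemize}

\begin{theorem}[FKN, Theorem 2]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(1)] $ESS$ is the unique efficient extension operator $\Phi$ in $\mathcal{F}$ such that (ET) and (EES) hold and each $\Phi(f)$ satisfies ($f$-IES).
\item[(2)] $PS$ is the unique efficient extension operator $\Phi$ in $\mathcal{F}_+$ such that (ET) and (EES) hold and each $\Phi(f)$ satisfies ($f$-IER).
\end{itemize}
\end{theorem}

In part (2), FKN also require $\Phi(f)\in\mathcal{F}_+$.
We place no such restriction on the output, so the statement above implies theirs.
Subsection \ref{subsec:domains} explains why we drop it.

The idea of the proof, given in full in Appendix \ref{app:main}, is as follows.
Fix $f$, $v$, and $i$, and let $t$ be the payoff that the claimed formula gives to $i$.
Under the constant benchmark $c=(f_i(v),\ldots,f_i(v))$, the operator must divide equally.
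Hence it pays $t$ at any game $w\neq v$ with $w(N)=nt$.
Now let $g$ equal $f(v)$ at $v$ and $c$ elsewhere, and consider the moves
\[
(f,v)\ \longrightarrow\ (g,v)\ \longrightarrow\ (g,w)\ \longrightarrow\ (c,w).
\]
The outer moves preserve the payoff of $i$ by (EES), and the middle one preserves it by the situational axiom.
In the proportional setting, $c$ is a benchmark only if $f_i(v)>0$.
Otherwise, we use (EES) to make the benchmark payoffs of all other players positive, and $i$ receives what they leave.

The solution $g$ is the only nonconstant benchmark that we construct.
The next example shows that some such benchmark is needed, even if $f$ itself is constant.

\begin{example}\label{ex:constant}
Let $n\ge2$, let $\mathcal{D}$ consist of the constant benchmarks of either setting, and put $\Phi_i(x)(v)=v(N)/n$.
Clearly (E), (ET), and (EES) hold.
Under a constant benchmark, two games with the same surplus or ratio have the same worth of $N$, so the situational axiom holds as well.
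Yet for $x=(2,1,\ldots,1)$ and $v(N)=n+1$, both $ESS$ and $PS$ return $x$, while $\Phi$ does not.
\end{example}

The example also locates the step that our proof avoids.
In the egalitarian setting, FKN write $\Phi_i(f)(v)=\gamma_i^f\bigl(f_i(v),v(N)-\sum_k f_k(v)\bigr)$ and infer from (EES) that $\gamma_i^f$ does not depend on $f$.
In Example \ref{ex:constant}, however, $\gamma_1^x(2,0)=(n+1)/n$, whereas $\gamma_1^c(2,0)=2$ for $c=(2,\ldots,2)$.
The inference therefore needs an additional argument that uses the richness of the domain.

\section{Discussions}\label{sec:disc}

\subsection{Weaker axioms}

In the two outer moves above, the benchmarks being compared have the same entire payoff vector at the game in question.
These moves thus use only the following consequence of (EES).

\begin{itemize}
\item[] \textbf{Locality (L)}: $\Phi(f)(v)=\Phi(f')(v)$ whenever $f(v)=f'(v)$.
\end{itemize}

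Unlike (EES), locality lets a player's payoff depend on how the benchmark divides its total among the others.
The same three moves show that the situational axiom already excludes such dependence.

\begin{proposition}\label{prop:local}
Let $\Phi$ be an efficient extension operator in $\mathcal{F}$ (resp.\ $\mathcal{F}_+$) such that each $\Phi(f)$ satisfies ($f$-IES) (resp.\ ($f$-IER)).
Then $\Phi$ satisfies (EES) if and only if it satisfies (L).
Consequently, Theorem \ref{thm:main} remains true with (L) in place of (EES).
\end{proposition}

The proof is in Appendix \ref{app:disc}.
We also note that (ET) is used only for constant benchmarks of the form $(a,\ldots,a)$.

\subsection{The range of the proportional operator}\label{subsec:domains}

For $n\ge2$, the class $\mathcal{V}^N_+$ contains games with $v(N)\le0$.
No efficient solution on this class belongs to $\mathcal{F}_+$, so the requirement $\Phi(f)\in\mathcal{F}_+$, read literally, cannot be met.
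Theorem \ref{thm:main} removes the requirement.
Alternatively, one can keep it and admit only the games in $\mathcal{V}^N_+$ with $v(N)>0$.
Our proof covers this reading without change.
Indeed, it uses the auxiliary game $w$ only when $f_i(v)>0$, and then $w(N)=n\,PS_i(f)(v)>0$.

\section{Concluding remarks}\label{sec:concl}

The characterizations of the ESS and PS operators rest on one feature of their domains: the values of a benchmark at two different games can be chosen independently.
A single benchmark can therefore carry a player's payoff from the given problem to one in which equal treatment and efficiency determine it.
We have not considered the results of FKN for communication networks and coalition structures, which rely on different axioms.

\begin{center}
\Large{\textbf{Appendix}}
\end{center}

\appendix
\numberwithin{equation}{section}

\section{Proofs in Section \ref{sec:main}}\label{app:main}

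\begin{proof}[Proof of Theorem \ref{thm:main}]
Each of the two formulas sums to $v(N)$ over the players.
Each is also a function, common to all players and benchmarks, of $f_i(v)$ and the surplus (resp.\ ratio).
Hence $ESS$ and $PS$ satisfy their axioms.

For uniqueness, let $\Phi$ satisfy the axioms of part (1) (resp.\ part (2)).
If $n=1$, then (E) determines $\Phi$, so let $n\ge2$.
Fix $f$, $v$, and $i$, and put
\[
a=f_i(v),\qquad \sigma=\sum_{k\in N}f_k(v),\qquad t=ESS_i(f)(v)\quad\bigl(\text{resp.\ }t=PS_i(f)(v)\bigr).
\]
In part (2), assume for now that $a>0$.

Obtain a game $w\neq v$ from $v$ by adding $1$ to the worth of $\{1\}$ and setting $w(N)=nt$.
Let $c=(a,\ldots,a)$, and let $g$ equal $f(v)$ at $v$ and $c$ at every other game.
In part (2), we have $w\in\mathcal{V}^N_+$ and $c,g\in\mathcal{F}_+$.
The benchmark $g$ pays $a$ to player $i$ at both $v$ and $w$.
It also has the same surplus (resp.\ ratio) at both, since $nt-na=v(N)-\sigma$ (resp.\ $nt/(na)=v(N)/\sigma$).
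Therefore,
\begin{equation}\label{eq:chain}
\Phi_i(f)(v)=\Phi_i(g)(v)=\Phi_i(g)(w)=\Phi_i(c)(w)=t.
\end{equation}
The first and third equalities hold by (EES), the second by ($g$-IES) (resp.\ ($g$-IER)), and the last by (ET) and (E).

It remains to treat $a\le0$ in part (2).
Let $y\in\mathcal{F}_+$ be the constant benchmark with $y_i=a$ and $y_j=(\sigma-a)/(n-1)>0$ for $j\neq i$, whose total is $\sigma$.
The case just proved gives $\Phi_j(y)(v)=y_j\,v(N)/\sigma$ for all $j\neq i$.
By (EES) and (E),
\[
\Phi_i(f)(v)=\Phi_i(y)(v)=v(N)-\frac{\sigma-a}{\sigma}\,v(N)=t. \qedhere
\]
\end{proof}

\section{Proofs in Section \ref{sec:disc}}\label{app:disc}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Applying (EES) to each player gives (L), and the two axioms coincide if $n=1$.
Suppose that $n\ge2$ and (L) holds, and let $f$, $f'$, $v$, and $i$ satisfy the premise of (EES).
Obtain $w$ from $v$ by adding $1$ to the worth of $\{1\}$, so that $w\neq v$ and $w(N)=v(N)$.
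Let $c$ be the constant benchmark with value $f(v)$.

For $h\in\{f,f'\}$, let $g$ be the benchmark that equals $h(v)$ at $v$ and $c$ elsewhere.
Then $g_i(v)=g_i(w)$, and $g$ has the same surplus (resp.\ ratio) at $v$ and $w$.
Using (L), the situational axiom, and (L) again, we obtain
\[
\Phi_i(h)(v)=\Phi_i(g)(v)=\Phi_i(g)(w)=\Phi_i(c)(w).
\]
The last term does not depend on $h$, so $\Phi_i(f)(v)=\Phi_i(f')(v)$.
\end{proof}

\end{document}
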